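# Bounded Loss without Observing Payoffs: A Dichotomy for Two-Player Games with Alternating Seats

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feldman, Kalai and Tennenholtz showed that a player who sees her opponent's actions, but no payoffs, can hold her total loss in $T$ plays of a finite symmetric zero-sum game to $O(\sqrt T)$. We determine when the loss need not grow at all. The setting is any finite two-player zero-sum extensive-form game with perfect recall. Seats alternate, the play is disclosed after each game, and the leaves carry arbitrary unknown payoffs in $[-1,1]$.

There are exactly two regimes. (a) Suppose that the player to move always knows what the other has done, and what the other knew at the time. Then repeating the opponent's last move in the same situation keeps the expected total loss at most four times the number of information sets, for every $T$. (b) In every other game form, the minimax expected loss is $\Theta(\sqrt T)$. Moreover, in every perfect-information tree with $N$ turns and no chance moves, the repeating rule loses at most $2N$, and no strategy guarantees less than $(N-1)/32$ in a long match.

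**Keywords:** extensive-form games; imitation; information asymmetry; unobservable payoffs

## 1 Introduction

A novice sits down to a long match against a master. They change colors after every game. She sees his moves, but nobody tells her the object of the game or the score. She should expect to pay something for her lessons. Must she keep paying forever?

Feldman, Kalai and Tennenholtz [12] asked how little feedback a player needs, and studied this situation for symmetric games with $n$ actions and simultaneous moves. Their COPYCAT strategy solves a linear program in each round and loses $O(n\sqrt T)$ in total. Ablin and Cohen [1] obtained $\sqrt T$ upper and lower bounds for symmetric Markov games. Blum and Dutz [7] showed how to do better against opponents with behavioral biases. Against an arbitrary opponent, the guarantees in this line of work allow the loss to grow without bound.

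We consider all finite two-player extensive forms with perfect recall, made symmetric by alternating seats. We show that the answer depends only on whether the rules let one player keep a secret from the other *within a game*. If they do not, knowledge of the payoffs is worth only a bounded amount over the whole match. This case includes chess-like games, and also games with dice.

### 1.1 When a *Bad* Copycat Is Good

Copying the opponent's previous action is the first rule rejected in [12], because a cycling opponent beats it in every round of Rock, Paper, Scissors. Consider, however, a game with a single move: White names an item and Black pays its hidden price. Whenever the novice is White, she names the item that the master named last. All payments but the first and the last then cancel.

In a deep tree, the master can change his replies at many nodes. He can teach the novice a poor line from one seat and punish it from the other, and he can return to old lines as often as he likes. We show that the cancellation survives, provided that she copies *node by node*.

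### 1.2 The Echo Strategy

A *game form* $\Gamma$ is a finite extensive form with perfect recall and two seats, White and Black. We assume that chance probabilities are positive and that every information set has at least two moves. Let $Z$ be the set of leaves. At leaf $z$, White receives $u(z)\in[-1,1]$ from Black. A *plan* is a pure strategy for one seat in one game.

A match has an even number $T$ of games. The copycat is White in odd games ($s_t=1$) and Black in even games ($s_t=-1$). After game $t$, both players see the leaf $z_t$. Her total payoff is
$$P_T=\sum_{t=1}^T s_t\,u(z_t).$$
She never observes payoffs, and her strategy cannot depend on $u$. The opponent knows $u$ and her strategy. Her minimax loss is
$$L_T(\Gamma)=\inf_{\text{copycat}}\ \sup_{u,\ \text{opponent}}\ \mathbf E[-P_T].$$
The games of [12] arise when Black moves without seeing White's move and $u$ is antisymmetric. We measure the expected loss because dice alone can make $P_T$ fluctuate by order $\sqrt T$.

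Our strategy, ECHO, repeats the opponent's most recent move at the current information set. The results are as follows.

- In a perfect-information tree with $N$ turns, ECHO loses at most $4N$ in expectation. Without chance moves it loses at most $2N$ surely, and $L_T\ge (N-1)/32$ in *every* such tree once $T\ge 2N^2$ (Section 2).
- $L_T$ is bounded exactly for the forms that we call *transparent*, and there ECHO has bounded loss. For all other forms, $L_T=\Theta(\sqrt T)$ (Section 3).
- Suppose that the payoff in a perfect-information game is known to depend only on which of $m$ outcomes occurs. Without chance, the worst-case loss is at most $m^2/2$, and the exponent 2 is optimal. With chance, four outcomes and $O(H)$ positions can force a loss of order $2^H$ (Section 4).

Section 5 gives a learning equilibrium for transparent general-sum games whose total error is independent of $T$.

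The model is a repeated game with incomplete information [3], and both growth rates are familiar there. Zamir [18] gave the first $\sqrt T$ example, and our $\sqrt T$ lower bound embeds a game of his type. Bounded values occur in discrete market games [9]. Mannor and Perchet [15] and Sandomirskiy [17] prove boundedness when finitely many stage strategies suffice for the uninformed player. Sandomirskiy's bound is proportional to the number of those strategies, which can be exponential in the size of a tree. The new points here are the linear bound, its optimality tree by tree, and the exact classification of game forms.

For simultaneous moves, Duersch, Oechssler and Schipper [10] showed that tit-for-tat is unbeatable precisely in potential games. Our upper bound is closer in spirit to the potential of Kukushkin [13], studied further by Le Roux and Pauly [14]. That potential shows that improvement dynamics in a tree terminate if players change moves only along the new play.

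## 2 The ECHO Strategy

The strategy solves no game. It needs neither the chance probabilities nor advance knowledge of the tree, only one legal move at each information set where the copycat must act.

**ECHO strategy**

- Keep one stored move for each information set of either color, initially arbitrary.
- When it is your move, play the stored move.
- After each game, at every information set where the opponent moved, store his move.

In this section $\Gamma$ has perfect information, so information sets are single nodes. A *turn* is a maximal connected set of nodes that all belong to White or all belong to Black. Let $\kappa(v)$ be the product of the chance probabilities on the path from the root to $v$.

**Theorem 2.1.** *Let $\Gamma$ be a perfect-information form with $N$ turns. For every $u:Z\to[-1,1]$, every opponent and every even $T$, ECHO satisfies*
$$|\mathbf E[P_T]|\le 4N.$$
*If $\Gamma$ has no chance moves, then $|P_T|\le 2N$ on every play of the match.*

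*Proof.* Let $f_t(v)$ be White's expected payoff from node $v$ if both seats follow the moves stored at the start of game $t$. Put $\Delta_t=f_{t+1}-f_t$. For a decision node $v$, define
$$g_t(v)=\Delta_t(v)-\sum_{c\text{ child of }v}\Delta_t(c).$$

If game $t$ does not visit $v$, nothing stored at or below $v$ changes, so $\Delta_t(v)=g_t(v)=0$. Suppose that the game visits $v$ and continues to the child $c$. Afterwards $c$ is the stored move at $v$, whoever made it, so $f_{t+1}(v)=f_{t+1}(c)$. The other children have $\Delta_t=0$. Hence
$$g_t(v)=\Delta_t(v)-\Delta_t(c)=f_t(c)-f_t(v). \tag{1}$$
This is zero if the copycat made the move. Thus $g_t$ is supported on Black's nodes when $t$ is odd, and on White's nodes when $t$ is even.

Let $r$ be the root. Summing the increments of $f_t$ along the play and using (1),
$$u(z_t)=f_t(r)+\sum_v g_t(v)+M_t. \tag{2}$$
Here $M_t$ collects the increments at chance nodes. Since $f_t$ is fixed before game $t$ starts, $\mathbf E[M_t]=0$.

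Next, sum $\kappa(v)\Delta_t(v)-\sum_{c}\kappa(c)\Delta_t(c)$ over all internal nodes $v$, where $c$ ranges over the children of $v$. The sum telescopes to $\Delta_t(r)$, and chance nodes contribute zero. Therefore
$$\Delta_t(r)=\sum_v\kappa(v)g_t(v). \tag{3}$$

Write $G(v)=\sum_t g_t(v)$. By (3) and the supports of the $g_t$,
$$\sum_t s_tf_t(r)=-\sum_{t\text{ odd}}\Delta_t(r)=-\sum_{v\text{ Black}}\kappa(v)G(v).$$
Combining this with (2) gives
$$P_T-\sum_t s_tM_t=-\sum_{v\text{ White}}G(v)+\sum_{v\text{ Black}}\bigl(1-\kappa(v)\bigr)G(v). \tag{4}$$

The right side depends only on the first and last stored moves. Indeed, let $\Delta=f_{T+1}-f_1$, so that $|\Delta|\le2$. The weights in (4) are constant on each turn $X$ and at most 1 in absolute value. Moreover,
$$\sum_{v\in X}G(v)=\Delta(\text{top node of }X)-\sum_{c\text{ exit of }X}\Delta(c),$$
where an exit is a child of a node of $X$ that lies outside $X$.

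An exit with no decision node at or below it has $\Delta(c)=0$. To every other exit, assign a turn reached from it by zero or more chance moves. Distinct exits receive distinct turns. So at most $2N$ nonzero terms remain, and (4) is at most $4N$ in absolute value.

Without chance, $M_t=0$ and $\kappa=1$. Only White's turns contribute to (4), and the top node of each turn appears at most once. This gives $2N$. ∎

In a tree without chance, a copycat who knows the tree and may randomize and compute freely cannot do substantially better.

**Theorem 2.2.** *Let $\Gamma$ be any perfect-information form with $N$ turns and no chance moves. For every even $T\ge2N^2$,*
$$\frac{N-1}{32}\le L_T(\Gamma)\le 2N.$$

*Proof.* Only the lower bound remains. The opponent will lead the copycat to many traps and collect once at each. She has to follow him, since refusing would be costly under another payoff function.

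*The traps.* Contract each turn to one node, which does not change the match. There are now $N$ internal nodes, each with at least two children, and colors alternate along paths.

An internal node with no leaf child has at least two internal children. Such nodes are therefore fewer than the nodes whose children are all leaves. Hence at least $(N-1)/2$ non-root nodes have a leaf child, and at least half of these have the same color. Select those. Whenever all the children of a node are selected, discard one of them. This leaves $k\ge(N-1)/8$ *traps* $v_1,\dots,v_k$, which we list with descendants before ancestors.

Fix a leaf child $e_j$ of each $v_j$. Every internal node has a child that is neither a trap nor one of the $e_j$. Fix such a child as its *default* move. Let $b_1,\dots,b_k$ be independent uniform signs. The leaf $e_j$ pays $b_j$ to the color of the traps, and all other leaves pay zero.

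*The opponent.* He uses $k$ phases of $2k$ games each, followed by default play. In phase $j$ he steers toward $v_j$ in both seats, making default moves off the path to $v_j$. The first time in that phase that he has the move at $v_j$, he *springs* the trap: he moves to $e_j$ if $b_j=1$, and makes the default move otherwise. He then makes default moves until the phase ends.

The copycat has the move at $v_j$ only if the opponent has just moved there. After springing trap $j$ he never does so, because later traps do not lie below $v_j$. Until he springs it, the play does not depend on $b_j$. Thus the number of her moves to $e_j$ is independent of $b_j$, and so is the event that trap $j$ is sprung. Consequently,
$$\mathbf E[-P_T]=\tfrac12\sum_{j=1}^k\Pr[\text{trap }j\text{ is sprung}]. \tag{5}$$

*She must follow.* Let $L$ be the worst-case expected loss of her strategy at time $T$. Then $|\mathbf E[P_t]|\le L$ for every even $t\le T$, every payoff function and every opponent. Otherwise, after negating the payoffs if necessary, he would be ahead by more than $L$ at time $t$. He could keep that lead by playing optimally in both seats.

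Apply this to the following test. Leaves below $v_j$ pay zero. At every other leaf, the color that left the path to $v_j$ loses 1. The test opponent behaves as above before phase $j$, and steers toward $v_j$ throughout phase $j$. Her test payoff in that phase is minus the number of games that miss $v_j$, so the expected number of such games is at most $2L$.

The two opponents agree until the first time in phase $j$ that they have the move at $v_j$. If that time never comes, at least $k$ games of the phase miss $v_j$. So trap $j$ remains unsprung with probability at most $2L/k$. Now (5) gives $L\ge(k-2L)/2$, that is, $L\ge k/4$. ∎

## 3 Games with Secrets

We now allow arbitrary information sets. For a node $h$, let $S(h)$ be the set of pairs (information set, move) used by the two players on the path to $h$. Call $\Gamma$ *transparent* if $S(h)=S(h')$ whenever $h$ and $h'$ lie in the same information set.

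Perfect recall already requires this for the mover's own pairs. Transparency requires it for the other player's pairs as well. It permits dice, and cards that neither player has seen. It excludes simultaneous moves and the private hands of poker.

**Theorem 3.1.** *Let $\Gamma$ be a game form with $K$ information sets, and let $\kappa_{\min}=\min_{z\in Z}\kappa(z)$. For every even $T$:*

1. *If $\Gamma$ is transparent, ECHO satisfies $|\mathbf E[P_T]|\le4K$ for every $u:Z\to[-1,1]$ and every opponent.*
2. *If $\Gamma$ is not transparent, then*
$$\frac{\kappa_{\min}}{32}\sqrt T\le L_T(\Gamma)\le\sqrt{|Z|\,T}.$$

*Proof of part 1.* In a transparent form, the order of the pairs in $S(h)$ is also determined by the information set of $h$. This is because the $i$th pair belongs to an information set with exactly $i-1$ preceding pairs.

Build a perfect-information tree as follows. It has a chance node $\emptyset$ at the root, a decision node for each information set $I$, a chance child $(I,a)$ of $I$ for each move $a$, and the leaves $Z$. The parent of an information set or leaf is the last pair preceding it, or $\emptyset$ if there is none. Put
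$$\kappa(\emptyset)=1,\qquad \kappa(I)=\kappa(I,a)=\sum_{h\in I}\kappa(h).$$
A chance node $e$ moves to its child $x$ with probability $\kappa(x)/\kappa(e)$. These probabilities sum to one, because after $e$ only chance acts until the next information set or leaf.

The two forms have the same plans. In both, a pair of plans reaches $z$ with probability $\kappa(z)$ if it agrees with $S(z)$, and with probability zero otherwise. The matches therefore have the same law. The new tree has $K$ turns, and Theorem 2.1 applies.

*Proof of the upper bound in part 2.* This is the argument of Blackwell [6] and of [12]. Let $c(z)=\sum_t s_t\mathbf 1[z_t=z]$, summed over the games so far. Before each pair of games, solve the pretend game in which White receives $-c(z)$, and use its minimax strategies in both seats. The two resulting leaves $z,z'$ satisfy $\mathbf E[c(z)-c(z')]\le0$. Hence $\mathbf E\|c\|_2^2$ grows by at most 2 per pair. Finally, $|P_T|\le\sqrt{|Z|}\,\|c\|_2$.

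*Proof of the lower bound in part 2.* We first find a $2\times2$ guessing game inside $\Gamma$.

Take nodes $h,h'$ in one information set $J$ with $S(h)\not\subseteq S(h')$. Let $(I,a)$ be the first pair on the path to $h$ that is not in $S(h')$. By perfect recall, $I$ and $J$ belong to different seats, and neither of $h,h'$ lies below the other. Call the owner of $I$ the *hider* and the owner of $J$ the *guesser*.

If the path to $h'$ meets $I$, let $a'\ne a$ be its move there and put $\lambda=1$. Otherwise, let $a'$ be any other move at $I$ and put $\lambda=2$. Label $a,a'$ by $\xi=+1,-1$. Label two moves at $J$ by $\eta=+1,-1$.

Define a *script* that allows these two moves at $I$, these two at $J$, and one move at every other information set, agreeing with the paths to $h$ and $h'$. There is no conflict. The guesser's pairs on the two paths coincide. A conflicting information set of the hider would come after $(I,a)$ on the path to $h$, and perfect recall would then put $(I,a)$ in $S(h')$.

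Under the script, $h$ is reached with probability $\kappa(h)$ if $\xi=1$, and never if $\xi=-1$. The node $h'$ is reached with probability $\kappa(h')$ if $\xi=-1$ or $\lambda=2$, and never otherwise.

Let $\rho=\kappa_{\min}/4$. For $\theta\in\{-1,1\}$, define the payoffs $u_\theta$ as follows. If the play departs from the script, the first seat to depart loses 1. On scripted plays the hider receives
$$\frac{\lambda\rho(\theta-\eta)}{\kappa(h)}\ \text{ below }h,\qquad -\frac{\rho(\theta-\eta)}{\kappa(h')}\ \text{ below }h',\qquad 0\ \text{ elsewhere}.$$
All payoffs lie in $[-1,1]$. Under scripted plans, the hider's expected payoff is
$$\rho\,\xi(\theta-\eta). \tag{6}$$
The opponent will follow the script. Replacing the copycat's unscripted moves by scripted ones cannot lower her payoff in the current game. So (6) suffices to bound that payoff.

The opponent now releases his information by a random walk, as in [3, 18]. Let $\delta=1/\lceil\sqrt T\rceil$, and let $\xi_1,\xi_2,\dots$ be independent uniform signs. Start at $p_0=0$ and set $p_\ell=p_{\ell-1}+\delta\xi_\ell$ until the walk reaches $\pm1$, where it stays. Let $\theta$ be its final value.

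In his $\ell$th game as hider, he plays $\xi_\ell$. As guesser, he uses a fresh coin to draw $\eta$ with mean equal to the current position of the walk.

Given the past and the copycat's current plan, the mean of $\theta$ is that current position. So when she is the hider, (6) has mean zero. When he is the hider, (6) has mean $\rho\delta$ if the walk has not stopped, and zero otherwise.

Since $\mathbf E[p_{T/2}^2]\le\delta^2T/2\le1/2$, the walk survives $T/2$ steps with probability at least $1/2$. Her expected loss is therefore at least
$$\rho\delta T/4\ge\kappa_{\min}\sqrt T/32.$$
The same bound holds conditionally on one of the two values of $\theta$. An opponent who knows that value can sample the walk conditioned on it. ∎

## 4 Extensions

So far every leaf has had its own unknown payoff. In Sections 4.1 and 4.2 the leaves carry known labels, called *outcomes*, and $u$ depends only on the label. The supremum defining $L_T$ is restricted accordingly.

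Both lower bounds below use the following lemma. An *upward kink* of a piecewise linear function is a point at which its slope increases.

**Lemma 4.1.** *Let $u_\theta$, $\theta\in[-1,1]$, be admissible payoffs that are affine in $\theta$, and let $V(\theta)$ be the value for White. Suppose that $V$ is piecewise linear, with upward kinks at distinct points $\theta_1,\dots,\theta_r\in[-\frac12,\frac12]$, where its slope increases by $\gamma_1,\dots,\gamma_r$. Then*
$$\sup_T L_T\ge\tfrac14\sum_i\gamma_i.$$

*Proof.* Let $D=\{-1,\theta_1,\dots,\theta_r,1\}$. Choose $0<\delta<\frac12$ smaller than the distance from each $\theta_i$ to any other breakpoint of $V$. Define a martingale with $p_0=0$ as follows.

- At odd times, a point of $D$ stays put. Any other point moves to one of its two neighbors in $D$, preserving the mean.
- At even times, $\theta_i$ *splits* to $\theta_i\pm\delta$ with equal probabilities, and $\pm1$ stay put.

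This finite chain is almost surely absorbed at some $\theta\in\{-1,1\}$. Let the payoff be $u_\theta$, and let the opponent play optimally for $u_{p_t}$ in game $t$. Given $p_0,\dots,p_t$ and the play through game $t$, the mean of $\theta$ is $p_t$. Her expected loss in the $\ell$th pair of games is therefore at least
$$\mathbf E[V(p_{2\ell})-V(p_{2\ell-1})]=\sum_i\frac{\gamma_i\delta}{2}\Pr[p_{2\ell-1}=\theta_i].$$

A split at $\theta_i$ raises $|p_t-\theta_i|$ by $\delta$. Every other step stays weakly on one side of $\theta_i$, and so preserves the mean of $|p_t-\theta_i|$. Hence
$$\delta\sum_{\ell\ge1}\Pr[p_{2\ell-1}=\theta_i]=\mathbf E|\theta-\theta_i|-|\theta_i|=1-|\theta_i|\ge\tfrac12.$$
Sum over $i$, let $T\to\infty$, and condition on $\theta$ as in Theorem 3.1. ∎

### 4.1 Few Outcomes

Without chance moves, a copycat who knows the form can make her loss independent of the size of the tree.

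**Theorem 4.2.** *In every perfect-information form with $m$ outcomes and no chance moves, the copycat can ensure $|P_T|\le m^2/2$ for all even $T$, on every play. Conversely, for every $\epsilon>0$ there are arbitrarily large $m$ and such forms, of depth two, with $\sup_TL_T\ge m^{2-\epsilon}$.*

The upper bound adapts a balancing argument known from [5] and from the carpool problem [2, 11]. The lower bound adapts the idea of Balogh et al. [4] of placing many copies of a path so that they share lines. We also need the angles of the path to stay bounded away from zero, and we arrange this with a grid on many scales.

*Proof of the upper bound.* Use the pretend game from Theorem 3.1, with $c$ counting outcomes. By backward induction, both seats have pure optimal plans. So the outcomes $o,o'$ of a pair of games always satisfy $c(o)\le c(o')$. After the pair, $c(o)$ is increased by one and $c(o')$ is decreased by one.

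Let $B(k)=k(m-k)$. We claim that after each pair, every set $A$ of outcomes satisfies
$$c(A):=\sum_{x\in A}c(x)\le B(|A|).$$
Just before a first violation, by a set $A$ of size $k$, we would have $c(A)=B(k)$, $o\in A$ and $o'\notin A$. The bounds for $A\setminus\{o\}$ and $A\cup\{o'\}$ would then give
$$c(o)\ge B(k)-B(k-1)>B(k+1)-B(k)\ge c(o'),$$
a contradiction. Since the entries of $c$ sum to zero,
$$|P_T|\le\|c\|_1=2\max_Ac(A)\le m^2/2.$$

*Proof of the lower bound.* A *lattice slope* is a number $b/(a+\sqrt2\,b)$ with $(a,b)\in\mathbb Z^2\setminus\{0\}$. Lattice slopes are unbounded in both directions.

Call an exponent $e$ *attainable* if there are a finite set $\Sigma$ of lattice slopes and a constant $\beta>0$ with the following property. For arbitrarily large $n$, some continuous piecewise linear function on a compact interval has at least $\beta n^e$ upward kinks, while its graph lies on at most $n$ lines with slopes in $\Sigma$.

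A zigzag shows that 1 is attainable. We show that if $e$ is attainable, then so is every exponent below $1+e/2$. By iteration, every exponent below 2 is attainable.

Fix a large integer $k$, and let
$$X_0=\{(a+\sqrt2\,b,\ b):a,b\in\{0,\dots,k-1\}\},\qquad X=\Bigl\{\sum_{i=0}^{d-1}\mu^ix_i:x_i\in X_0\Bigr\}.$$
The points of $X_0$ have distinct first coordinates. Choose $\mu>0$ small, depending only on $k$, so that in the difference of two distinct sums the first nonzero term dominates all later ones. Then $X$ has $k^{2d}$ points with distinct first coordinates. All its chords have slope at most some $R$ in absolute value, where $R$ does not depend on $d$.

Translating a line of slope $b_0/(a_0+\sqrt2\,b_0)$ by $(a+\sqrt2\,b,b)$ changes its intercept by
$$\frac{a_0b-b_0a}{a_0+\sqrt2\,b_0}.$$
For each slope in $\Sigma$, this takes at most $Ck$ values on $X_0$, where $C\ge1$ depends only on $\Sigma$. By linearity, each such line has at most $(Ck)^d$ distinct translates by $X$.

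Take a graph with at most $n$ lines and at least $\beta n^e$ upward kinks. Shrink it equally in both coordinates, and place a translate at every point of $X$. If the copies are small enough, their domains are disjoint, and the chord from the end of each copy to the start of the next has absolute slope at most $R+1$. Join consecutive copies by two segments, using two fixed lattice slopes, one above $R+1$ and one below $-R-1$.

The new graph has at least $\beta k^{2d}n^e$ upward kinks and lies on at most $(Ck)^dn+2k^{2d}$ lines. Its set of slopes does not depend on $n$ or $d$. Take $k>C$, and let $d$ be least with $(k/C)^d\ge n$. Then there are at most $n'=3k^{2d}$ lines, and the number of upward kinks is at least a constant times
$$(n')^{\,1+\frac e2\left(1-\frac{\log C}{\log k}\right)}.$$
Since $k$ can be arbitrarily large, this proves the claim about exponents.

Now take such a function $F$ for the exponent $2-\epsilon/2$, and let $\ell_1,\dots,\ell_m$ be its lines. Shrink and translate its graph so that it contains the origin and its domain lies in $[-\frac12,\frac12]$.

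Every continuous piecewise linear function on a closed interval is a maximum of minima of its affine pieces [16]. So $F=\max_{W\in\mathcal W}\min_{o\in W}\ell_o$ on its domain, for some family $\mathcal W$. Let White choose $W\in\mathcal W$, and let Black then choose an outcome $o\in W$. Put $u_\theta(o)=\ell_o(\theta)/(2R')$, where $R'$ is the largest absolute slope in the finite slope set. These payoffs lie in $[-1,1]$ for $|\theta|\le1$, and the value is $F/(2R')$ on the domain of $F$.

At each upward kink, the slope of the value rises by at least a positive constant depending only on $\epsilon$. Lemma 4.1 gives $\sup_TL_T=\Omega_\epsilon(m^{2-\epsilon/2})$, which exceeds $m^{2-\epsilon}$ for large $m$. ∎

### 4.2 Few Positions

Many histories may lead to the same position, as in a turn-based Markov game. ECHO stores a move for each history. With chance moves, no strategy can replace the resulting bound by one that is polynomial in the number of positions and independent of $T$.

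**Theorem 4.3.** *For every $H\ge2$ there is a perfect-information game with chance moves and four outcomes, played on an acyclic graph with at most $4H+4$ positions, for which*
$$2^H/16\le\sup_TL_T\le4\cdot2^H.$$

*Proof.* Let the four outcomes pay $\theta,-\theta,1,-1$, and put $q=1-1/H$. Define
$$F_0(\theta)=\theta,\qquad F_{k+1}=|F_k|-2^{-k-1}/H.$$
We build positions $X_k^\pm$ with values $\pm q^kF_k$. The positions $X_0^\pm$ are the first two outcomes.

At $X_{k+1}^+$, with probability $q$, White chooses between $X_k^+$ and $X_k^-$. Otherwise the game ends in a lottery over the last two outcomes with mean $-q^{k+1}2^{-k-1}$. The position $X_{k+1}^-$ is the same, except that Black chooses and the lottery has the opposite mean. The game starts at $X_H^+$.

By induction, $F_k$ has slopes $\pm1$. For $k\ge1$ it changes sign at the $2^k$ odd multiples of $2^{-k}/H$ in $(-1/H,1/H)$. So the value $q^HF_H$ has $2^{H-1}$ upward kinks in $[-\frac12,\frac12]$, each of size $2q^H\ge1/2$. Lemma 4.1 gives the lower bound. The unfolded tree has $2^H-1$ turns, so Theorem 2.1 gives the upper bound. ∎

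### 4.3 General-sum Games

Let the two seats now have separate payoffs $u_W,u_B:Z\to[-1,1]$.

**Corollary 4.4.** *In a transparent form with $K$ information sets, the expected total payoffs of ECHO and of any opponent differ by at most $8K$, for every even $T$.*

*Proof.* Apply Theorem 3.1 to $u=(u_W-u_B)/2$. ∎

By renaming the colors, the same holds if the ECHO player starts as Black.

## 5 Learning Equilibrium

Feldman, Kalai and Tennenholtz used COPYCAT as a threat to sustain a socially optimal *learning equilibrium* [8]. This is a pair of strategies that is an approximate equilibrium for all payoff functions at once. In a transparent game, the uninformed player needs no separate threat, and the total error stays bounded.

Let $\pi^*$ be a pair of plans maximizing $\mathbf E[u_W+u_B]$, and call the maximum $\mathrm{opt}$. The uninformed player uses ECHO throughout. The informed player's strategy is:

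1. Follow $\pi^*$ in both seats until the uninformed player *fails*.
2. She fails if she departs from $\pi^*$ at an information set where he has already moved.
3. After the pair of games in which she first fails, use ECHO.

**Corollary 5.1.** *In a transparent form with $K$ information sets, for all $u_W,u_B:Z\to[-1,1]$ and every even $T$:*

1. *Under these strategies, each player's expected total is at least $T\cdot\mathrm{opt}/2-4K^2$.*
2. *No unilateral deviation yields an expected total above $T\cdot\mathrm{opt}/2+4K^2+4K+4$.*

*Proof.* The expected sum of the two payoffs is at most $\mathrm{opt}$ in each game. By Corollary 4.4, anyone facing ECHO for an even number $T'$ of games gets at most $T'\cdot\mathrm{opt}/2+4K$. This handles deviations by the informed player.

Now let him follow his strategy, and let her play arbitrarily. Work in the tree built in Theorem 3.1. Call a pair of games *early* if she has not failed before it starts.

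Fix an information set $I$ reachable under $\pi^*$. Consider an early pair at whose start he has not yet moved at $I$. Let $I'$ be the first information set on the path to $I$, including $I$, at which he has not yet moved. With probability at least $\kappa(I')\ge\kappa(I)$, he moves at $I'$ in this pair or she fails. There are at most $K$ choices of $I'$, so the expected number of such pairs is at most $K/\kappa(I)$.

Each game reaches $I$ with conditional probability at most $\kappa(I)$. Summing over $I$, in expectation at most $2K^2$ games in early pairs depart from $\pi^*$ without a failure. At most two games in early pairs contain a failure.

Couple each game with the play of $\pi^*$ under the same chance moves. A departure changes a payoff by at most 2, and a pair of games under $\pi^*$ gives each player $\mathrm{opt}$ in expectation. ECHO never fails, which proves part 1. If she deviates, she gains at most $4K^2+4$ in the early pairs and at most $4K$ afterwards, which proves part 2. ∎
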